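# A Short Proof of the Subdeterminant Bound in Tunçel's Analysis of Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be an integral matrix of full row rank $m$ whose subdeterminants are at most $\Delta$ in absolute value. Tunçel showed that the oblique projections onto its row space defined by positive diagonal scalings enlarge the $\infty$-norm by a factor of at most $m\Delta$. We prove this by applying Cramer's rule to one basic solution of a system that is feasible by inspection. We also derive his two iteration bounds which, as in the original, depend on the condition numbers of the scalings met during the run.

**Keywords:** Linear programming, oblique projections, subdeterminants, interior-point methods.

## 1 Introduction

Our aim is to simplify the proof of the main result of Tunçel [15]. That result bounds the scaled projections associated with an integral matrix in terms of its number of rows and its subdeterminants, with no reference to the number of columns. It appears there as Theorem 4.3, in the form $1/\rho_\infty\le m\Delta$, and here as Theorem 4.1. Our proof uses no limit or compactness argument, solves no optimization problem, and does not need the Cauchy–Binet formula. It can be read as soon as $\rho_\infty$ has been defined in Section 2.

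The result was designed for the primal–dual pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Tw: A^Tw+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m\geq 1$ and columns $a_1,\dots,a_n$. Let $\mathcal F_0$ be the set of feasible pairs $(x,s)$ with $x,s>0$. We write $X=\operatorname{diag}(x)$, and similarly for other vectors. The all-ones vector is $e$, and the $i$th unit vector is $e_i$. Put

$$\mu:=\frac{x^Ts}{n},\qquad \delta:=\left\|\frac{Xs}{\mu}-e\right\|_\infty,\qquad \mathcal N(\pi):=\{(x,s)\in\mathcal F_0:\delta\le1-\pi\}.$$

For $(x,s)\in\mathcal F_0$ and a centering parameter $\gamma\in[0,1)$, the search direction is the solution of

$$A\,dx=0,\qquad ds\in\operatorname{range}(A^T),\qquad S\,dx+X\,ds=\gamma\mu e-Xs. \tag{1}$$

Set $x(\alpha):=x+\alpha\,dx$ and $s(\alpha):=s+\alpha\,ds$. The values of $\mu$ and $\delta$ at this pair are denoted by $\mu(\alpha)$ and $\delta(\alpha)$.

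Fix $\pi\in(0,1)$ and $t\ge1$. Both algorithms below start from a given pair in $\mathcal N(\pi)$ with $x^Ts\le2^t$. The first uses a fixed $\gamma\in(0,1)$.

**Algorithm.** While $x^Ts>2^{-t}$, solve (1), find the largest $\alpha\in(0,1]$ with $(x(\alpha),s(\alpha))\in\mathcal N(\pi)$, and move to that pair.

Section 2 defines $\rho_\infty$ and relates it to projections. Section 3 bounds the iteration counts of this algorithm and of an affine-scaling algorithm in terms of $\rho_\infty$. These two sections follow the lines of [15] and are included for completeness. Section 4 contains the new proof and compares it with earlier ones. Section 5 concludes.

## 2 Scaled Projections

Let $\mathcal D$ be the set of positive definite diagonal $n\times n$ matrices, and define

$$N:=\{z: AD^2z=0\text{ for some }D\in\mathcal D\},\qquad R_\infty:=\{y\in\operatorname{range}(A^T):\|y\|_\infty=1\},$$

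$$\rho_\infty:=\inf\{\|y-z\|_\infty: y\in R_\infty,\ z\in N\}.$$

Replacing $N$ by its closure does not change the infimum. Since $0\in N$, we have $\rho_\infty\le1$.

The positivity of this distance is a theorem of Stewart [12] and Todd [13], and O'Leary [10] determined its Euclidean counterpart. We do not assume these results: $\rho_\infty>0$ is part of Theorem 4.1, whose proof uses only the definitions above.

As $N$ is closed under multiplication by scalars,

$$\|y\|_\infty\le\frac{\|y-z\|_\infty}{\rho_\infty}\qquad\text{for all }y\in\operatorname{range}(A^T),\ z\in N. \tag{2}$$

In particular, if $y=A^T(AD^2A^T)^{-1}AD^2r$ is an oblique projection of $r$, then $y-r\in N$, and so $\|y\|_\infty\le\|r\|_\infty/\rho_\infty$ (see Vavasis [17]).

For $v\in\mathbb R^n$ and $D\in\mathcal D$, write $v=v_p+v_q$ with $ADv_p=0$ and $v_q\in\operatorname{range}(DA^T)$. Let $\kappa(D)$ be the ratio of the largest diagonal entry of $D$ to the smallest.

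**Lemma 2.1.** *We have*

$$\|v_q\|_\infty\le\frac{\kappa(D)}{\rho_\infty}\|v\|_\infty,\qquad \|v_p\|_\infty\le\left(1+\frac{\kappa(D)}{\rho_\infty}\right)\|v\|_\infty\le\frac{2\kappa(D)}{\rho_\infty}\|v\|_\infty .$$

**Proof:** Taking $y=D^{-1}v_q$ and $z=-D^{-1}v_p$ in (2) gives $\|D^{-1}v_q\|_\infty\le\|D^{-1}v\|_\infty/\rho_\infty$. This implies the first bound. The others follow from $v_p=v-v_q$ and $\kappa(D)/\rho_\infty\ge1$. □

## 3 Bounds on the Number of Iterations

From now on the scaling at an iterate is $D:=X^{1/2}S^{-1/2}$. We let $\kappa$ denote an upper bound on $\kappa(D)$ over the iterates at which a direction is computed. This is the meaning we give to $\kappa(D)$ in the iteration bounds of [15]. The step-size calculations are standard (see Mizuno, Todd and Ye [9]).

**Lemma 3.1.** *Let $(x,s)\in\mathcal F_0$ satisfy $\delta<1$ and $\kappa(D)\le\kappa$, and let*

$$M\ge2\left(2+\frac{\gamma^2}{1-\delta}\right)\frac{\kappa^2}{\rho_\infty^2}.$$

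*For $\alpha\in[0,1]$ we have $\mu(\alpha)=(1-\alpha+\alpha\gamma)\mu$. For $\alpha\in[0,1)$,*

$$\delta(\alpha)\le\frac{(1-\alpha)\delta+\alpha^2M}{1-\alpha+\alpha\gamma}.$$

*If $\delta(\cdot)<1$ throughout $[0,\alpha]$, where $\alpha<1$, then $(x(\alpha),s(\alpha))\in\mathcal F_0$.*

**Proof:** By (1), $X(\alpha)s(\alpha)=(1-\alpha)Xs+\alpha\gamma\mu e+\alpha^2\,dX\,ds$ and $dx^Tds=0$. Summing the coordinates gives the formula for $\mu(\alpha)$, and hence

$$X(\alpha)s(\alpha)-\mu(\alpha)e=(1-\alpha)(Xs-\mu e)+\alpha^2\,dX\,ds. \tag{3}$$

For $v:=(XS)^{-1/2}(Xs-\gamma\mu e)$, system (1) says that $v_p=-D^{-1}dx$ and $v_q=-D\,ds$. Since $(1-\delta)\mu\le x_js_j\le2\mu$,

$$v_j^2\le x_js_j+\frac{\gamma^2\mu^2}{x_js_j}\le\left(2+\frac{\gamma^2}{1-\delta}\right)\mu .$$

Lemma 2.1 now gives $\|dX\,ds\|_\infty\le\|v_p\|_\infty\|v_q\|_\infty\le M\mu$, and (3) yields the bound on $\delta(\alpha)$. Finally, while $\delta(\cdot)<1$, every product $x_j(\cdot)s_j(\cdot)$ is positive. By continuity neither factor changes sign. □

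**Theorem 3.1.** *The algorithm of Section 1 stops within $O(\kappa^2t/\rho_\infty^2)$ iterations, where the implied constant depends only on $\pi$ and $\gamma$.*

**Proof:** Take $M=2(2+\gamma^2/\pi)\kappa^2/\rho_\infty^2$ and $\alpha_0=\gamma(1-\pi)/M<1$. At a pair in $\mathcal N(\pi)$, Lemma 3.1 gives $\delta(\alpha)\le1-\pi$ for all $\alpha\in[0,\alpha_0]$. The step size is therefore at least $\alpha_0$, and each iteration multiplies the gap by at most $1-(1-\gamma)\alpha_0$. Thus $\lceil 2t/((1-\gamma)\alpha_0)\rceil$ iterations suffice. □

### 3.1 Affine Scaling at Constant Potential

The second algorithm takes $\gamma=0$ and chooses its steps by holding a potential fixed (see Mizuno and Nagasawa [8] and Tunçel [16]). In our notation, the potential of [15] is

$$\psi:=q\log\mu-\log(1-\delta),\qquad q:=\frac1{2t}.$$

While $x^Ts>2^{-t}$, the algorithm proceeds as follows. If $dX\,ds=0$, the step $\alpha=1$ reaches an optimal pair. Otherwise it takes any $\alpha\in(0,1)$ for which the new pair lies in $\mathcal F_0$, has $\delta(\alpha)<1$, and has the same value of $\psi$.

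Such an $\alpha$ exists. By (3), $\delta(\alpha)\to\infty$ as $\alpha\to1$, so $\delta(\alpha)$ first reaches $1$ at some $\bar\alpha<1$. Also by (3), the change in $\psi$ is $-q\alpha+O(\alpha^2)$ near $0$. This change tends to $+\infty$ as $\alpha\uparrow\bar\alpha$, so it vanishes somewhere in $(0,\bar\alpha)$.

**Theorem 3.2.** *The constant-potential algorithm stops within $O(\kappa^2t^2/\rho_\infty^2)$ iterations, where the implied constant depends only on $\pi$.*

**Proof:** Since $\psi$ is constant, $1-\delta$ is proportional to $\mu^q$ along the run. Before termination, $\mu$ exceeds $2^{-2t}$ times its initial value, so $1-\delta\ge\pi/2$. Apply Lemma 3.1 with $M=4\kappa^2/\rho_\infty^2$, and use $(1-\alpha)^q\le1-q\alpha$. Every step with $\alpha<1$ satisfies

$$\frac{\alpha^2M}{1-\alpha}\ \ge\ \delta(\alpha)-\delta\ =\ (1-\delta)\bigl(1-(1-\alpha)^q\bigr)\ \ge\ \frac{\pi q\alpha}{2}.$$

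Hence $\alpha/(1-\alpha)\ge\eta:=\pi/(4tM)$. The step divides the gap by $1/(1-\alpha)\ge1+\eta\ge2^\eta$, the last inequality holding because $0<\eta\le1$. Thus $\lceil2t/\eta\rceil=\lceil8Mt^2/\pi\rceil$ iterations suffice. □

## 4 Bounding $\rho_\infty$

Call a set $B$ of $m$ column indices a *basis* if $A_B$ is nonsingular. Let $\Delta$ be the largest absolute value of a subdeterminant of $A$.

**Theorem 4.1.** *Let $A\in\mathbb R^{m\times n}$ have rank $m$. Then $\rho_\infty>0$ and $1/\rho_\infty\le\max_{B,i}\|A_B^{-1}a_i\|_1$, where $B$ ranges over the bases. If $A$ is integral, then*

$$\frac1{\rho_\infty}\le m\Delta .$$

**Proof:** Let $y=A^Tw\in R_\infty$, and let $AD^2z=0$ with $D\in\mathcal D$. Negating both $y$ and $z$ if necessary, assume $y_i=1$ for some $i$. The system

$$Au=a_i,\qquad u_jz_j\le0\quad(j=1,\dots,n) \tag{4}$$

is solved by $u=e_i-\tau D^2z$ for all large $\tau$. Every solution $u$ satisfies

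$$1=a_i^Tw=u^Ty\le u^T(y-z)\le\|u\|_1\,\|y-z\|_\infty. \tag{5}$$

Take a solution with the fewest nonzero entries. The columns of $A$ that it uses are linearly independent. Otherwise, some $g\ne0$ with $Ag=0$ is supported within the support of $u$. Scale $g$ so that the ratio $g_j/u_j$ of largest absolute value equals $1$. Then $u-g$ solves (4) and has fewer nonzero entries.

Extending these columns to a basis $B$, we get $\|u\|_1=\|A_B^{-1}a_i\|_1$, and (5) gives the first assertion. If $A$ is integral, then $|\det A_B|\ge1$. By Cramer's rule, each of the $m$ entries of $A_B^{-1}a_i$ is then at most $\Delta$ in absolute value. □

**Earlier proofs.** The theorem is Tunçel's, and the tools used above are classical. The support reduction is the usual proof of Carathéodory's theorem. Combining it with Cramer's rule is familiar from error bounds of Hoffman's type [7], as in Cook, Gerards, Schrijver and Tardos [2]. Peña, Vera and Zuluaga [11] relate Hoffman constants to scaled projections. What we add is the direct passage from $AD^2z=0$ to (4) and (5), which we have not seen used to prove this bound. It compares with the existing routes as follows.

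* The proof in [15] starts from the Stewart–Todd theorem. It passes to the limit of a minimizing sequence, fixes a sign pattern as in [10], and converts the reciprocal problem into a linear program with an auxiliary tolerance. It then shows that the feasible region is pointed and applies Cramer's rule at an optimal vertex. Only Cramer's rule remains in the proof above.

* The shortest route we knew is the one attributed to Wolkowicz in [15]. It invokes the theorem of Dikin [4] and Ben-Tal and Teboulle [1] that a weighted least squares solution is a convex combination of the solutions of square subsystems. That theorem is proved by solving the normal equations with determinants and expanding numerator and denominator over all bases by Cauchy–Binet. One then applies Cramer's rule to each basis. Here there is one basis, no expansion, and no formula for the projection.

* The closest in spirit are the polyhedral arguments (see Todd [13], Hanke and Neumann [6], and Todd, Tunçel and Ye [14]). There one fixes a sign pattern and bounds the resulting polyhedron through its vertices. System (4) is the dual constraint system for maximizing $a_i^Tw$ over the polyhedron on which the residual keeps its signs, and (5) is weak duality. On the dual side a feasible point can be written down, and any basic feasible solution will do. No boundedness or optimality argument is needed.

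* Related bounds in terms of circuit imbalances use sign-consistent decompositions into circuits (see Dadush, Natura and Végh [3] and Ekbatani, Natura and Végh [5]). Our support reduction is the elementary step behind such decompositions, but no decomposition is required.

**Remark 4.1.** The same argument proves the convex hull statement of [1, 4]. Let $w$ minimize $\|D(A^Tw-r)\|_2$, so that $z:=A^Tw-r$ satisfies $AD^2z=0$. In (4), replace $a_i$ by any $h\in\mathbb R^m$, and start from $u^0-\tau D^2z$ with $Au^0=h$. We obtain a basis $B$ with

$$h^Tw=u^T(z+r)\le u^Tr=h^TA_B^{-T}r_B .$$

Hence no hyperplane strictly separates $w$ from the points $A_B^{-T}r_B$, and $w$ lies in their convex hull.

**Remark 4.2.** The constant $m\Delta$ is attained for all positive integers $m$ and $\Delta$. Take $A=[\,I_m\ \ \Delta e\,]$, $y=A^Te=(e,\,m\Delta)$ and $z=(-\varepsilon e,\,m\Delta)$ with $\varepsilon>0$. Then $AD^2z=0$ for $D^2=\operatorname{diag}(e,\,\varepsilon/(m\Delta^2))$, while $\|y\|_\infty=m\Delta$ and $\|y-z\|_\infty=1+\varepsilon$. Let $\varepsilon\downarrow0$.

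Substituting Theorem 4.1 into the results of Sections 2 and 3 gives the remaining conclusions of [15].

**Corollary 4.1.** *Let $A$ be integral of rank $m$. For every $D\in\mathcal D$,*

$$\|A^T(AD^2A^T)^{-1}AD^2r\|_\infty\le m\Delta\,\|r\|_\infty .$$

*The orthogonal projection of $v$ onto the null space of $AD$ has $\infty$-norm at most $(1+m\Delta\,\kappa(D))\|v\|_\infty$.*

**Corollary 4.2.** *Let $A$ be integral of rank $m$, let $\pi,\gamma\in(0,1)$ be fixed, and let $t\ge1$. Suppose that the starting pair lies in $\mathcal N(\pi)$ and has gap at most $2^t$, and that $\kappa(D)\le\kappa$ whenever a direction is computed. Then the algorithm of Section 1 stops within $O(m^2\kappa^2\Delta^2t)$ iterations, and the constant-potential algorithm stops within $O(m^2\kappa^2\Delta^2t^2)$ iterations.*

## 5 Conclusion

The bound $1/\rho_\infty\le m\Delta$ follows from writing one column of $A$ as a combination of at most $m$ columns, with coefficients opposite in sign to the entries of $z$. The scaling serves only to show that such a combination exists, which explains why it is absent from the bound.

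The iteration bounds are those of [15] and share their limitation. They involve $\kappa$, which typically grows without bound as higher accuracy is demanded, so they are most informative over the part of a run in which the scaling is well conditioned.
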